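\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\At}{\tilde{A}}
\newcommand{\g}{\tilde{g}}
\newcommand{\lt}{\tilde{\lambda}}
\newcommand{\kt}{\tilde{\kappa}}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof of Linear Convergence for the Flexible Scheme for Strictly Convex Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the linear convergence theorem for the Flexible Scheme of MacDonald, Murray and Tappenden. The scheme minimizes a strictly convex quadratic by relaxed, preconditioned steps over arbitrary subspaces that contain the gradient. The proof expands two squares, using the equations that define the step sizes. The first square gives the decrease in the squared gradient norm, and the second bounds that decrease from below. No orthogonalization, minimization property or comparison with another iteration is needed, and the only result assumed is the spectral theorem. The Kantorovich inequality comes out as a special case.
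\end{abstract}

\section{Introduction}

This work concerns the rate at which a broad class of iterative methods solves
\begin{equation}\label{quadprob}
    \min_{z \in \R^n} f(z) = \tfrac12 z^TAz - z^Tb,
\end{equation}
for a symmetric positive definite $A\in\R^{n\times n}$ and a vector $b\in\R^n$. The gradient is $g(z) := Az-b$, the minimizer is $z^*=A^{-1}b$, and the optimal value is written $f^*$.

The oldest member of the class is steepest descent with exact line search. Its rate is usually derived from the Kantorovich inequality \cite{Kantorovich}; see \cite[Chapter~5]{Saad}. Raydan and Svaiter \cite{RaydanSvaiter} studied the effect of multiplying the exact step by a relaxation parameter. MacDonald, Murray and Tappenden \cite{MMT24} proved a linear rate for the relaxed $\ell$-Minimal Gradient Descent ($\ell$-MGD) methods, whose line search minimizes a matrix norm of the gradient.

Methods that search over a larger subspace are commonly analysed by comparison with a one-dimensional method; see, for example, \cite{KnyazevLashuk} and \cite[Remark~3.7]{CKRS}. This is the route taken for the Flexible Scheme of \cite{MMT25}, which allows any subspace containing the gradient, together with relaxation and preconditioning. The main result there is \cite[Theorem~10]{MMT25}. Its proof orthonormalizes the search directions to show that the scheme does no worse than relaxed $\ell$-MGD, and then imports the rate of that method from \cite{MMT24}.

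The closest argument to the one given here is due to Behling, Guigues and Oviedo \cite[Lemmas~2.3 and~2.4, Theorems~2.7 and~2.8]{BGO}. They treat under-relaxed minimization of $f$ over the plane spanned by $g(z)$ and $Ag(z)$. They relate the relaxed iterate to the unrelaxed one, and then compare the unrelaxed iterate with a trial point defined by a polynomial. Although it is written for that one method, their argument can be adapted to the Flexible Scheme.

The aim of this work is to prove \cite[Theorem~10]{MMT25} in full without any such comparison. The ingredients are classical. Reading step size equations as orthogonality relations is the basis of projection methods \cite[Chapter~5]{Saad}, and the factor $\omega(2-\omega)$ is familiar from relaxed projections \cite{Agmon}. The sign of $(\lambda_{\max}-\lambda)(\lambda-\lambda_{\min})$, combined with a completed square, underlies the proofs of the Kantorovich inequality by Diaz and Metcalf \cite{DiazMetcalf} and Rennie \cite{Rennie}. Orthogonality relations and a completed square were also used to analyse exact line search by de Klerk, Glineur and Taylor \cite{dKGT}. The observation made here is that the square can be formed with the multi-directional step itself. The general theorem then takes no more work than the case of steepest descent.

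\subsection{Notation and Preliminaries}

For a symmetric positive definite matrix $B$, write $\langle u,v\rangle_B = u^TBv$ and $\|v\|_B^2=\langle v,v\rangle_B$. The column space of a matrix $U$ is $\col(U)$.

\begin{assumption}\label{ass:AP}
$A$ is symmetric positive definite, and $P\in\R^{n\times n}$ is invertible.
\end{assumption}

The preconditioned data are $\At = P^{-1}AP^{-T}$ and $\tilde b = P^{-1}b$. Under Assumption~\ref{ass:AP}, $\At$ is symmetric positive definite, so its real powers are defined. Its eigenvalues are $\lt_1\geq\dots\geq\lt_n>0$, and $\kt=\lt_1/\lt_n$.

\subsection{Paper outline}

Section~\ref{sec:scheme} recalls the scheme, proves the theorem, and compares the proof with earlier ones. Section~\ref{sec:algs}, which is not needed for the proof, applies the same calculation to particular algorithms and to more general norms. Section~\ref{sec:conclusion} concludes.

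\section{The flexible scheme and its convergence}\label{sec:scheme}

The scheme generates points $x_k$ in the preconditioned variables. The corresponding points for \eqref{quadprob} are $z_k=P^{-T}x_k$, and the preconditioned gradients are
\begin{equation}\label{grad}
    \g_k := \At x_k-\tilde b = P^{-1}g(z_k).
\end{equation}
The search directions at iteration $k$ are the columns of a matrix $W_k\in\R^{n\times m_k}$, where $1\le m_k\le n$. They may be chosen by any rule that respects the following condition.

\begin{assumption}\label{ass:W}
For each $k\geq0$, the columns of $W_k$ are linearly independent and $g(z_k)\in\col(W_k)$.
\end{assumption}

\begin{definition}[Flexible Scheme {\cite[Definition~8]{MMT25}}]\label{def:scheme}
Under Assumptions~\ref{ass:AP} and~\ref{ass:W}, choose $\ell\geq0$, $\omega\in(0,2)$ and $x_0\in\R^n$. For $k\geq0$, set
\begin{align}
    a_k &= \big(W_k^TP^{-T}\At^{2\ell+1}P^{-1}W_k\big)^{-1}W_k^TP^{-T}\At^{2\ell}\g_k,\label{step}\\
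    x_{k+1} &= x_k-\omega P^{-1}W_ka_k.\label{update}
\end{align}
\end{definition}

The matrix inverted in \eqref{step} is positive definite, because $P^{-1}W_k$ has independent columns. In \cite{MMT25} the number $2\ell$ is an integer, but this restriction is not needed here.

\subsection{Theoretical properties}

The contraction factor is
\begin{equation}\label{rate}
    c(\omega) := 1-\omega(2-\omega)\frac{4\kt}{(\kt+1)^2}.
\end{equation}
Both $\omega(2-\omega)$ and $4\kt/(\kt+1)^2$ lie in $(0,1]$, so $0\le c(\omega)<1$. The following statement therefore contains \cite[Theorem~10]{MMT25}, where the final exponent is $k$ rather than $k+1$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:AP} and~\ref{ass:W} hold, let the iterates be generated as in Definition~\ref{def:scheme}, and put $B=\At^{2\ell-1}$. Then, for all $k\geq0$,
\begin{equation}\label{main}
    \|\g_{k+1}\|_B^2 \;\le\; c(\omega)\,\|\g_k\|_B^2 \;\le\; c(\omega)^{k+1}\,\|\g_0\|_B^2 .
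\end{equation}
\end{theorem}

\begin{proof}
Fix $k$, and write
\[
    \g=\g_k,\qquad U=\At P^{-1}W_k,\qquad p=Ua_k,\qquad \sigma=\tfrac12(\lt_1+\lt_n).
\]
By \eqref{grad} and \eqref{update}, $\g_{k+1}=\g-\omega p$. Equation \eqref{step} says that $U^TBp=U^TB\g$, that is,
\begin{equation}\label{orth}
    \langle v,p\rangle_B=\langle v,\g\rangle_B\qquad\text{for all } v\in\col(U).
\end{equation}
Both $p$ and $\At\g=\At P^{-1}g(z_k)$ lie in $\col(U)$, the latter by Assumption~\ref{ass:W}. Expand two squares, using \eqref{orth} with $v=p$ in the first and with $v=\At\g$ in the second:
\begin{align}
    \|\g-\omega p\|_B^2 &= \|\g\|_B^2-\omega(2-\omega)\|p\|_B^2,\label{square1}\\
    0\le\|\sigma p-\At\g\|_B^2 &= \sigma^2\|p\|_B^2-\langle \At\g,(2\sigma I-\At)\g\rangle_B
    \;\le\; \sigma^2\|p\|_B^2-\lt_1\lt_n\|\g\|_B^2.\label{square2}
\end{align}
The last inequality holds term by term in an orthonormal eigenbasis of $\At$, because there $B$ is diagonal with positive entries, and
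\[
    \lt_i(2\sigma-\lt_i)-\lt_1\lt_n=(\lt_1-\lt_i)(\lt_i-\lt_n)\geq0 .
\]
Since $\lt_1\lt_n/\sigma^2=4\kt/(\kt+1)^2$, inserting the lower bound on $\|p\|_B^2$ from \eqref{square2} into \eqref{square1} gives the first inequality in \eqref{main}. The second follows by induction.
\end{proof}

The other guarantees in \cite[Corollary~11 and Lemma~12]{MMT25} follow in the usual way.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $x^*=P^Tz^*$ and $\epsilon>0$. Then
\begin{enumerate}
    \item if $\omega=1$, then $\|\g_{k+1}\|_B\le\frac{\kt-1}{\kt+1}\|\g_k\|_B$;
    \item $\|x_k-x^*\|_{\At^{2\ell+1}}^2\le c(\omega)^k\,\|x_0-x^*\|_{\At^{2\ell+1}}^2$;
    \item $f(z_k)-f^*\le\kt^{2\ell}c(\omega)^k\,(f(z_0)-f^*)$;
    \item if $z_0\ne z^*$, then $f(z_K)-f^*\le\epsilon$ for every integer $K\geq0$ with
    \[
        K\geq\frac{(\kt+1)^2}{4\kt\,\omega(2-\omega)}\,\ln\frac{\kt^{2\ell}(f(z_0)-f^*)}{\epsilon}.
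    \]
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 holds because $c(1)=(\kt-1)^2/(\kt+1)^2$, and part 2 because $\g_k=\At(x_k-x^*)$. For part 3, combine \eqref{main} with $f(z_k)-f^*=\frac12\|\g_k\|_{\At^{-1}}^2$ and
\[
    \lt_n^{2\ell}\|v\|_{\At^{-1}}^2\le\|v\|_B^2\le\lt_1^{2\ell}\|v\|_{\At^{-1}}^2\qquad(v\in\R^n).
\]
Part 4 follows from part 3 and $c(\omega)\le e^{-(1-c(\omega))}$.
\end{proof}

\subsection{Comparison with earlier proofs}

The proof in \cite{MMT25} rests on a comparison lemma, \cite[Lemma~9]{MMT25}. That lemma separates the cases $m_k=1$ and $m_k\geq2$, moves the gradient into the first column of $W_k$, applies Gram--Schmidt, and matches the first coordinate of $a_k$ with the $\ell$-MGD step size. The rate is then quoted from \cite{MMT24}, with modifications for preconditioning. As Section~\ref{sec:mgd} shows, the quoted estimate is equivalent to the Kantorovich inequality. Lines \eqref{square1} and \eqref{square2} replace both the lemma and the quoted estimate.

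In the present notation, an adaptation of the proof in \cite{BGO} would start from \eqref{orth} and continue as follows.
\begin{enumerate}
    \item Introduce the unrelaxed iterate, whose gradient is $r=\g-p$, and derive the identities $\|\g\|_B^2=\|r\|_B^2+\|p\|_B^2$ and $\|\g_{k+1}\|_B^2=\|r\|_B^2+(1-\omega)^2\|p\|_B^2$.
    \item Eliminate $\|p\|_B^2$ between them.
    \item Use the fact that the unrelaxed iterate minimizes the gradient norm over the search space to compare it with the trial point $x_k-\g/\sigma$.
    \item Bound the polynomial $1-\lambda/\sigma$ on the spectrum.
\end{enumerate}
The proof of Theorem~\ref{thm:main} estimates $p$ directly. It keeps one scalar inequality on the spectrum, and dispenses with the unrelaxed iterate, the elimination, the minimization property and the trial point. This saving is smaller than the saving over \cite{MMT25}, and it lies in the derivation rather than in the estimate. Indeed, \eqref{orth} gives $\|\g-\At\g/\sigma\|_B^2-\|r\|_B^2=\|p-\At\g/\sigma\|_B^2$, so the two arguments discard the same quantity.

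\section{Algorithms and norms covered by the argument}\label{sec:algs}

The notation of the proof of Theorem~\ref{thm:main} is kept throughout this section.

\subsection{Relaxed $\ell$-MGD methods}\label{sec:mgd}

These methods take $W_k=g(z_k)\neq0$, so that $p=a_k\At\g$ with $a_k=\langle\At\g,\g\rangle_B/\|\At\g\|_B^2$. With $y=\At^{\ell}\g$, the bound \eqref{square2} becomes
\begin{equation}\label{kant}
    \frac{\|p\|_B^2}{\|\g\|_B^2}=\frac{(y^Ty)^2}{(y^T\At y)(y^T\At^{-1}y)}\geq\frac{4\kt}{(\kt+1)^2}.
\end{equation}
Every nonzero $y$ arises from some starting point, so \eqref{kant} is the Kantorovich inequality. By \eqref{square1}, it is equivalent to the one-step bound in \eqref{main} for these methods. Hence any proof of that bound must either assume the Kantorovich inequality or, as here, prove it along the way.

If $\kt>1$ and $y$ is the sum of unit eigenvectors for $\lt_1$ and $\lt_n$, then equality holds in \eqref{kant}. Thus the one-step factor $c(\omega)$ cannot be lowered for any $\ell$ or $\omega$.

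\subsection{Forsythe's methods and the method of ellipcenters}

Suppose that $\kt>1$ and that $\col(P^{-1}W_k)$ contains $\g,\At\g,\dots,\At^{s-1}\g$, as in the $s$-gradient method \cite{Forsythe}. Let $\varphi$ be a polynomial of degree at most $s$ with $\varphi(0)=0$. Then $\varphi(\At)\g\in\col(U)$, so by \eqref{orth} the second square may be replaced by
\[
    0\le\|p-\varphi(\At)\g\|_B^2=\|p\|_B^2-\big\langle\varphi(\At)\g,(2I-\varphi(\At))\g\big\rangle_B .
\]
Make the standard choice
\[
    \varphi(\lambda)=1-\frac{1}{t_s}\,T_s\!\left(\frac{\lt_1+\lt_n-2\lambda}{\lt_1-\lt_n}\right),
    \qquad t_s=T_s\!\left(\frac{\kt+1}{\kt-1}\right),
\]
where $T_s$ is the Chebyshev polynomial of degree $s$. Since $|T_s|\le1$ on $[-1,1]$, it follows that $\varphi(2-\varphi)=1-(1-\varphi)^2\geq1-t_s^{-2}$ on the spectrum of $\At$. Therefore \eqref{square1} gives
\[
    \|\g_{k+1}\|_B^2\le\big((1-\omega)^2+\omega(2-\omega)\,t_s^{-2}\big)\|\g_k\|_B^2 .
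\]
Here $t_2=(\kt^2+6\kt+1)/(\kt-1)^2$. The case $s=2$, $\ell=0$, $P=I$, $\omega\le1$ thus recovers the factor found for the relaxed method of ellipcenters in \cite[Theorem~2.8]{BGO}.

\subsection{General norms}

Let $B$ be any symmetric positive definite matrix that commutes with $\At$, and replace \eqref{step} by the requirement that $a_k$ solve
\begin{equation}\label{normal}
    U^TBUa_k=U^TB\g_k .
\end{equation}
Then \eqref{orth} still holds, and $\At$ and $B$ share an orthonormal eigenbasis. The proof of Theorem~\ref{thm:main} uses nothing else about $B$ or $a_k$, so \eqref{main} remains valid. This covers the norms of Pronzato, Wynn and Zhigljavsky \cite{PWZ}, for which $B$ is a positive function of $\At$, and hence the extension described in \cite[Section~3.4]{MMT25}.

In this form the columns of $W_k$ need not be independent. The system \eqref{normal} is always consistent, because $\col(U^TBU)=\col(U^T)$, and the proof applies to any of its solutions.

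\section{Conclusion}\label{sec:conclusion}

This work derives the linear rate of the Flexible Scheme from the step size equations and one scalar inequality. Testing those equations against $p$ gives the exact decrease in the squared gradient norm, and testing them against $\At\g_k$ bounds that decrease from below. The calculation is the same for every choice of search directions, relaxation parameter, preconditioner and admissible norm, and it yields the best possible one-step factor.

\end{document}
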